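# Exact Dispersion in Rectilinear Regions of Arbitrary Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the area of a rectilinear region affects the difficulty of two problems: packing equal axis-parallel squares, and dispersing points away from each other and from the boundary in the $L_\infty$ metric. The region has $n$ edges and may have holes, and all numbers are given in binary. We prove that any long slab without vertices can be shortened to about $16n$ side lengths of a square, with an exactly known effect on the optimum. This linear bound is best possible up to the constant. It follows that square packing in rectilinear regions belongs to NP, which was known for $2\times2$ squares and integer coordinates. The optimal values of both problems can be computed in time $2^{O(n\log n)}$ times a polynomial in the input size; for packing, the Exponential Time Hypothesis excludes $2^{o(n)}$. If the coordinates are integers, no two horizontal edges are collinear, and the number of points is at least $(17n)^2$ times the area, then the optimal distance can be found in polynomial time. With collinear edges, packing remains NP-hard however small the squares are.

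**Key Words.** Packing, Dispersion, Rectilinear polygons, Exact algorithms, Membership in NP.

## 1. Introduction: Dispersion and Area

A region with a short description can have room for exponentially many objects. An algorithm that inspects them one at a time is then inefficient, and a list of their positions is too long to serve as a certificate. This paper asks whether large area makes exact packing and dispersion harder, or whether it eventually makes them easy.

A *rectilinear region* $P$ is a finite union of closed axis-parallel rectangles of positive area. It is given by its $n$ edges, the maximal boundary segments that have $P$ on one fixed side. All numbers are rational and written in binary. An *$L$-square* is an axis-parallel square of side $L$, and $\nu(P,L)$ is the largest number of $L$-squares in $P$ with disjoint interiors. We write $\nu(P)=\nu(P,1)$.

> PACK$(k,L)$
> **Input:** A rectilinear region $P$, an integer $k$, and a length $L$.
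> **Question:** Is $\nu(P,L)\ge k$?

Following Baur and Fekete [3], we consider two dispersion problems in the $L_\infty$ metric. In *dispersional packing*, we seek the largest $L$ with $\nu(P,L)\ge k$. In *dispersion with boundaries*, we seek the largest $d$ such that $P$ contains $k$ points at distance at least $d$ from each other and from $\partial P$.

Fowler et al. [7] proved that square packing is NP-hard, and Abrahamsen and Stade [2] extended this to regions without holes. Hochbaum and Maass [8] gave an approximation scheme for the number of squares. Browne et al. [4] recently gave one that estimates this number in near-linear time for arbitrary polygons. Their exact algorithm takes time $2^{O(D^2\log D)}n\log n$, where $D$ is the diameter of the region, measured in side lengths.

Baur and Fekete [3] gave a $\frac23$ approximation algorithm for dispersion with boundaries. Two of their remarks concern area. To keep it out of the running time of the approximation scheme, they shorten long parallel edges by removing a rectangle between them. They also suggest an asymptotic approximation scheme for regions of large area. We ask for exact versions of both remarks:

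*Can a long piece of a region be removed without losing track of the exact optimum? Can dispersion be solved exactly once there are enough points?*

The closest results concern pieces of fixed size in regions with integer coordinates. El-Khechen et al. [6] proved that packing $2\times2$ squares is in NP when the coordinates are binary. Aamand et al. [1] gave polynomial algorithms for tiling with squares and for packing dominoes; one of their algorithms truncates long edges. We know of no earlier proof of membership in NP for general $L$. This is the case needed for dispersion, where $L$ is the unknown.

Section 2 shows that packing is NP-hard for arbitrarily small squares, by a reduction that uses only linearly many edges. Section 3 answers the first question affirmatively and determines, up to a constant factor, how much must be left in place. Section 4 derives membership in NP and an exact algorithm whose exponential part is $2^{O(n\log n)}$. Section 5 answers the second question affirmatively for regions without collinear horizontal edges. Our algorithms compute optimal values and do not list all locations.

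Throughout, $(x(\sigma),y(\sigma))$ denotes the lower left corner of a square $\sigma$. We use the following standard fact for unit squares. If all coordinates of $P$ are multiples of $1/N$, for an integer $N$, then rounding all coordinates of a packing down to multiples of $1/N$ gives another packing in $P$.

## 2. A Lower Bound for Small Squares

THEOREM 1. *From a* 3SAT *formula with $s$ clauses, one can construct in polynomial time a connected rectilinear region $P$ with holes, $O(s)$ edges, and polynomially bounded integer coordinates, with the following property. For every odd $q\ge1$, one can compute in time polynomial in $s$ and $\log q$ a number*
$$k_q\ge \left(\tfrac{q-1}{2}\right)^2\operatorname{area}(P)$$
*such that $\nu(P,2/q)\ge k_q$ if and only if the formula is satisfiable.*

In particular, for any constant $c$, packing remains NP-hard for integer coordinates and $k\ge n^c\operatorname{area}(P)$. Moreover, the Exponential Time Hypothesis (ETH) excludes running time $2^{o(s)}$ for 3SAT [9]. It therefore excludes time $2^{o(n)}$ times a polynomial for PACK$(k,L)$.

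The proof occupies the rest of this section. We borrow two ideas from Abrahamsen and Stade [2]: reference points, and signals carried by rows and columns that cross in the interior of the region.

**2.1. *Signed Segments.*** A *segment system* is a set of horizontal and vertical segments, each divided into one or more intervals whose signs alternate between $+$ and $-$. Endpoints count as division points. We require the abscissae of the vertical segments and of the division points of horizontal segments to be pairwise distinct, and likewise with the axes exchanged. A *solution* selects one interval of each segment, so that no two selected intervals of equal sign cross.

LEMMA 2. *A formula with $s$ clauses can be transformed in polynomial time into a segment system with $O(s)$ intervals that has a solution if and only if the formula is satisfiable.*

PROOF. Introduce variables $T,F$ and clauses $(T),(\bar F)$. By inserting the false literals $\bar T$ and $F$, make the signs of the literals alternate in every clause. Add a clause $(z\vee\bar z)$ for each variable $z$.

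Give each occurrence $o$ of a literal a point $(x_o,y_o)$ with positive integer coordinates. The $x_o$ number the occurrences in reading order. The $y_o$ number them variable by variable, with the negative occurrences of each variable first.

Clause $j$ becomes a horizontal segment at height $-j$. For each of its occurrences $o$, it has one interval around $x_o$, carrying the sign of the literal. Variable $i$ becomes a vertical segment at abscissa $-i$. It has a negative and a positive interval, covering the values $y_o$ of its negative and its positive occurrences. These segments extend only slightly beyond the values that they cover.

For an occurrence $o$ of variable $i$ in clause $j$, draw a segment $V_o$ from $(x_o,-j)$ to $(x_o,y_o)$ and a segment $H_o$ from there to $(-i,y_o)$. Prolong both slightly at both ends. The segment $V_o$ is negative except for a short positive tip at one end, and $H_o$ is positive except for a short negative tip.

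- For a positive literal, the tip of $V_o$ contains $(x_o,-j)$ and the tip of $H_o$ contains $(x_o,y_o)$.
- For a negative literal, the tip of $V_o$ contains $(x_o,y_o)$ and the tip of $H_o$ contains $(-i,y_o)$.

Each occurrence causes three crossings of equal sign: the clause with $V_o$, then $V_o$ with $H_o$, and then $H_o$ with the variable. On each of $V_o$ and $H_o$, these crossings use different intervals. All other crossings have opposite signs.

Hence intervals of $V_o$ and $H_o$ can be selected exactly when the clause interval and the variable interval that they cross are not both selected. Call a variable true if its negative interval is selected. The condition then says that every clause selects a true literal. A small perturbation makes the coordinates distinct. □

**2.2. *The Region.*** Let the system have $g$ segments. Replace its coordinates by their ranks, which lie in $\{1,\dots,t\}$ with $t=O(s)$. Put
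$$A=8(g+3),\qquad W=(t+1)A+1,\qquad B=8(W+3).$$
Multiply all abscissae by $A$ and all ordinates by $B$. The region $P$ is the rectangle $[0,W]\times[0,(t+1)B+1]$, with one rectangular hole for each division point.

Consider a horizontal segment with division points at abscissae $X_0<\dots<X_r$ and intervals $I_1,\dots,I_r$. The *own side* of an interval is above the segment if the interval is positive, and below if it is negative. The hole $O_i$ spans the abscissae from $X_i-2$ to $X_i+2$, and one of its horizontal sides lies on the line of the segment.

- The hole $O_0$ has height $2$ and lies on the own side of $I_1$. Its right side is then moved outward by $1$.
- For $0<i<r$, the hole $O_i$ has height $B/4$ and lies on the own side of $I_i$. Its left side is then moved outward by $1$.
- The hole $O_r$ has height $B/4$ and lies opposite the own side of $I_r$.

Vertical segments are treated in the same way, with the axes exchanged and $A/4$ in place of $B/4$. Thus the own side of a positive vertical interval is its right side. The holes are disjoint. The only edges at odd coordinates are the moved sides and the right and top sides of the outer rectangle.

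Now scale by $q/2$, so that we are packing unit squares. Even coordinates become integers, and odd coordinates become congruent to $\frac12$ modulo $1$. Let
$$\Lambda=P\cap\left(\mathbb Z+\tfrac34\right)^2,\qquad k_q=|\Lambda|.$$
This number is easily computed from the rectangles. Each unit cell of the original region contributes at least $((q-1)/2)^2$ points.

After rounding to multiples of $\frac12$, each square contains exactly one point of $\Lambda$. A packing of $k_q$ squares uses all these points, and we call it *perfect*. The square containing $(i+\frac34,j+\frac34)$ has its corner at $(i+u,j+v)$, with $u,v\in\{0,\frac12\}$. Let $U\subseteq\Lambda$ be the set of points with $u=\frac12$, and $V\subseteq\Lambda$ the set with $v=\frac12$.

The squares have disjoint interiors precisely if the following conditions hold for all $p,p'\in\Lambda$.

- **(a)** If $p'=p+(1,0)$ and $p\in U$, then $p'\in U$. If $p'=p+(0,1)$ and $p\in V$, then $p'\in V$.
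- **(b)** If $p'=p+(1,1)$ and $p\in U\cap V$, then $p'\in U\cup V$.
- **(c)** If $p'=p+(1,-1)$ and $p\in U\setminus V$, then $p'\notin V\setminus U$.

**2.3. *Packings and Selections.*** The next two lemmas complete the proof of Theorem 1.

LEMMA 3. *If there is a perfect packing, then the segment system has a solution.*

PROOF. Consider the two rows of $\Lambda$ next to a horizontal segment. Call $I_i$ *active* if, in all columns between $O_{i-1}$ and $O_i$, the row on its own side belongs to $U$ and the other row does not. Define active vertical intervals in the same way, using $V$.

The moved side of $O_0$ forces the points immediately to its right into $U$. By (a), the own row of $I_1$ belongs to $U$ along all of $I_1$. If $I_1$ is not active, the other row enters $U$ somewhere along it. If $r>1$, this row passes $O_1$ and is the own row of $I_2$, so the argument can be repeated. If no interval is active, we obtain a point of $U$ immediately to the left of $O_r$. Its square overlaps that hole, which is impossible.

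Thus every segment has an active interval, and we select one. Two crossing active intervals violate (b) if both are negative, and (c) if both are positive. □

LEMMA 4. *If the segment system has a solution, then there is a perfect packing.*

PROOF. Consider a horizontal segment with selected interval $I_i$. Its *forbidden zone* consists of the points opposite the own side of $I_i$, in the columns between $O_{i-1}$ and $O_i$ and in the columns of $O_i$.

Start from the points immediately to the right of $O_0$. Put into $U$ everything that can be reached within $\Lambda$ by steps $(1,0)$ and $(1,\pm1)$ without entering this zone. Do this for every horizontal segment.

Define $V$ likewise from the vertical segments, with one difference. The diagonal steps $(\pm1,1)$ are allowed only when they cross the line of a horizontal segment.

In the original units, the points reached stay within distance $W+2<B/4$ of the line of a horizontal segment, or $2g+2<A/4$ of the line of a vertical one. They cannot pass around the far side of a hole $O_j$ with $j>0$, and they stay away from the holes of other segments.

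No straight step is prevented by a forbidden zone. Indeed, such a step would start to the left of all starting points if $i=1$, and inside $O_{i-1}$ otherwise. Hence (a) holds.

If $i<r$, the forbidden zone and $O_i$ together stop all paths. If $i=r$, the zone contains the points immediately to the left of $O_r$. So $U$ contains no point immediately to the left of a vertical edge with integer abscissa. The corresponding statements hold for $V$. Near the holes of horizontal segments we have $v=0$, and near those of vertical segments we have $u=0$. All squares therefore lie in $P$.

Suppose that (b) fails for $p,p'$. Then the step from $p$ to $p'$ was prevented for $U$. It crosses the line of a horizontal segment upward into the forbidden zone, so the selected interval of that segment is negative. The same step is available for $V$, and must also have been prevented by a forbidden zone. Since it leads to the right, the corresponding vertical interval is negative. Thus two selected negative intervals cross, a contradiction.

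If (c) fails, we use the step from $p$ to $p'$ for $U$ and its reverse for $V$. This gives two crossing selected positive intervals. □

## 3. Shortening a Slab

From now on we scale so that $L=1$.

DEFINITION 5.

- A *floor* is a horizontal edge with $P$ above it, and a *ceiling* is one with $P$ below it. There are $n/2$ floors and ceilings in total.
- A horizontal *slab* is the set between two consecutive lines that carry horizontal edges. Its interior meets $P$ in disjoint rectangles, whose closures we call *strips*.
- Consider a strip with abscissae $[\ell,\ell+w]$, and let $m=\lfloor w\rfloor$. A square $\sigma\subseteq P$ that meets its interior belongs to *lane* $\lfloor x(\sigma)-\ell\rfloor+1\in\{1,\dots,m\}$.
- In a packing, a *full row* of the strip consists of squares $\sigma_1,\dots,\sigma_m$, with $\sigma_a$ in lane $a$ and $|y(\sigma_{a+1})-y(\sigma_a)|<1$ for all $a<m$.
- For a given slab, $M$ is the total number of lanes in its strips. The region $P(h)$ is obtained by changing the height of the slab to $h$ and translating everything above it accordingly.

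Packed squares of the same lane differ by at least $1$ in height. Squares of nonadjacent lanes never overlap. Along a full row, the abscissae increase in steps of at least $1$.

THEOREM 6. *If $h,h'\ge16n$ and $h'-h$ is an integer, then*
$$\nu(P(h'))=\nu(P(h))+(h'-h)M.$$
*The same holds for vertical slabs.*

The number of lanes may be exponential, so we cannot spend a unit of height on each of them. The three lemmas below show that only $O(n)$ places need attention.

A square *rests* on another square, or on a floor, if its bottom side touches it along a segment of positive length. Suppose that every member of a set of packed squares rests on another member or on a floor. Fix one support for each member. Following these supports leads from any member along a *chain* to a floor.

LEMMA 7. *Let $P$ have $f$ floors, and let $\sigma_1,\dots,\sigma_r$ be members of such a set, with increasing abscissae. Suppose that the upward rays from the midpoints of their top sides meet neither the interior of a square in their chains nor a floor at which one of these chains ends. Then $y(\sigma_i)\not\equiv y(\sigma_{i+1})\pmod 1$ for at most $2f-2$ indices $i$.*

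PROOF. Label $\sigma_i$ by the floor at which its chain ends. The label determines $y(\sigma_i)$ modulo $1$.

Draw each chain as a curve through the centers of its squares and the midpoints of its contact segments, and extend it upward from the center of $\sigma_i$. A floor and all curves with its label form a connected set. The sets for different labels are disjoint, and the curves reach a high horizontal line in the order of their indices. By planarity, the labels contain no subsequence $e,e',e,e'$ with $e\ne e'$.

A sequence on $f$ symbols with this property and without immediate repetitions has length at most $2f-1$ [5]. □

The hypothesis on the rays holds whenever all $y(\sigma_i)$ lie in one interval $[c,c+1)$. In that case, the bottom sides of all chain squares, and all floors involved, are lower than every ray.

LEMMA 8. *Let a slab occupy the heights $[0,h]$, with $h\ge16n$. There is an optimal packing in which each strip of width at least $1$ in this slab has two full rows $(\sigma_a)$ and $(\tau_a)$ with*
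$$y(\sigma_a)\le5n,\qquad y(\tau_a)\ge h-5n,$$
*such that $y(\sigma_a)\bmod1$ changes fewer than $n$ times along the lower row.*

PROOF. Take an optimal packing. Call a square *low* if $y<h/2$, and *high* otherwise. Move low squares downward and high squares upward so as to maximize the total displacement; the maximum exists by compactness. Now every low square rests on a low square or a floor. Symmetrically, every high square touches a high square or a ceiling from below.

Fix a strip $[0,w]\times[0,h]$. Among its squares, call those with $0\le y<1$ *bottom squares*, and those with $1\le y\le h-2$ *inner squares*.

*The ends of the lanes.* If lane $a$ has a bottom square, let $b_a$ be the height of its top side. Otherwise, let $b_a$ be the minimum of these heights for the nearest such lanes to the left and to the right, as far as they exist. If there is no bottom square at all, put $b_a=1$. Thus $b_a\in[1,2)$.

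Every square of lane $a$ with $y<1$ lies below height $b_a$. Every inner square of that lane lies above it. The latter is clear if the lane has a bottom square or if $y\ge2$. In the remaining case, the inner square rests on a bottom square in an adjacent lane, so $y\ge b_a$.

Define $t_a\in(h-2,h-1]$ symmetrically at the top. The sequence $(b_a)$ changes exactly as often as the sequence of heights of the bottom squares. By Lemma 7 and its mirror image, $(b_a)$ and $(t_a)$ have fewer than $n$ changes in total.

*Almost no squares are missing.* Let $c_a=\lfloor t_a-b_a\rfloor$, and let lane $a$ have $c_a-d_a$ inner squares. Then $d_a\ge0$.

Consider replacing the inner squares by squares with corners $(a-1,b_a+i)$, for all $a$ and $0\le i<c_a$. A new square of lane $a$ can overlap only remaining old squares of lane $a-1$. This affects only the lowest new square, when $b_{a-1}>b_a$, and the highest one, when $t_{a-1}<t_a$. Deleting fewer than $n$ new squares therefore gives a packing. By optimality,
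$$\sum_a d_a<n. \tag{1}$$

*Linking the lanes.* We return to the packing before this replacement. The *slot* of an inner square in lane $a$ is $\lfloor y-b_a\rfloor\in\{0,\dots,c_a-1\}$. Different squares of a lane have different slots.

If $(b_a,t_a)=(b_{a+1},t_{a+1})$, link the inner squares of lanes $a$ and $a+1$ that have equal slots. At most $d_{a+1}$ inner squares of lane $a$ get no link to the right.

Otherwise, link those with equal $\lfloor y\rfloor$. There are $\lfloor h\rfloor-2$ possible values, and $c_{a+1}\ge\lfloor h\rfloor-4$. So at most $d_{a+1}+2$ inner squares of lane $a$ get no link to the right. Such a link changes the slot by at most $1$.

The links form disjoint paths, and a path through all lanes is a full row. By (1), fewer than $3n$ slots of lane 1 fail to start such a path. One full row therefore starts in the lowest $3n$ slots, and one in the highest $3n$ slots. Along each, the slot changes by at most $n-1$.

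The first row satisfies $y<4n+1$. Since $c_1>h-5$, the second satisfies $y>h-4n-3$. As $n\ge4$, these are the required bounds.

*The lower row.* It remains to apply Lemma 7 to the first row $(\sigma_a)$, whose squares are low. Suppose that a square lies at or below $\sigma_a$ in lane $a$, and rests on a square of lane $a'$. Then $|a-a'|\le1$, and the support has $y\le y(\sigma_a)-1<y(\sigma_{a'})$. By induction, the chains stay at or below the row in every lane, until they leave the slab through its bottom.

A chain square hit by the ray from $\sigma_a$ would lie in a lane $a'$ with $|a-a'|\le1$, and have $y\ge y(\sigma_a)+1>y(\sigma_{a'})$. This is impossible. The floors involved have height at most $0$, so Lemma 7 applies. □

The next lemma lets the stacks in all lanes move sideways. It uses additional height only where neighboring stacks are vertically out of step.

LEMMA 9. *Let $m=\lfloor w\rfloor$, and let $x_1,\dots,x_m$ and $x'_1,\dots,x'_m$ be sequences in $[0,w-1]$ that increase in steps of at least $1$. Let $y_1,\dots,y_m$ change $r$ times modulo $1$. For every $T$, there are numbers $T_a\equiv y_a\pmod1$ with $|T_a-T|<r+1$ such that the sets*
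$$C_a=\big([x_a,x_a+1]\times(-\infty,T_a]\big)\ \cup\ \big([x'_a,x'_a+1]\times[T_a,\infty)\big)$$
*have disjoint interiors.*

PROOF. Both $x_a$ and $x'_a$ lie in $[a-1,a)$, so only consecutive sets can overlap.

If $x'_a\le x_a$, the only possible overlap is between the lower part of $C_a$ and the upper part of $C_{a+1}$. It is avoided by $T_{a+1}\ge T_a$. If $x'_a>x_a$, the only possible overlap is between the upper part of $C_a$ and the lower part of $C_{a+1}$. It is avoided by $T_{a+1}\le T_a$.

Choose $T_1\equiv y_1$ in $[T,T+1)$. Let $T_{a+1}$ be the number nearest to $T_a$ that has the required residue and satisfies the required inequality. It equals $T_a$ if the residues agree, and otherwise differs from it by less than $1$. □

PROOF OF THEOREM 6. It suffices to show that $\nu(P(h+\delta))\ge\nu(P(h))+\delta M$ for $h\ge16n$ and $\delta=\pm1$.

Take the packing from Lemma 8. In each lane, remove the squares strictly between $\sigma_a$ and $\tau_a$. There are at most $\lfloor y(\tau_a)-y(\sigma_a)\rfloor-1$ of them. Translate vertically by $\delta$ all squares at or above the upper rows in their lanes, together with all squares above the slab. The fixed squares have $y\le5n$ and the translated ones have $y\ge11n-1$, so we obtain a packing of $P(h+\delta)$.

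In each strip, apply Lemma 9 with $x_a=x(\sigma_a)$, $x'_a=x(\tau_a)$, $y_a=y(\sigma_a)$, and $T=8n$. Then $7n\le T_a\le9n$, so $C_a$ contains $\sigma_a$ and the translated $\tau_a$. Fill $C_a$ between these two squares with squares at heights $y_a+1,y_a+2,\dots$. None of them straddles height $T_a$. In terms of the original heights, their number is
$$\lfloor y(\tau_a)-y(\sigma_a)\rfloor-1+\delta.$$

By Lemma 9, the new squares overlap neither each other nor the two rows. A square strictly below $\sigma_{a'}$ in a lane $a'$ with $|a-a'|\le1$ has $y\le y_{a'}-1<y_a$. It therefore misses the new squares of lane $a$. The same argument applies above the upper row. The number of squares has increased by at least $\delta$ in each of the $M$ lanes. □

The threshold cannot be made sublinear.

PROPOSITION 10. *For every $j\ge2$, there is a region with $n=8j+12$ edges and a slab such that $\nu(P(j))>\nu(P(j-1))+M$.*

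PROOF. Apply Section 2.2, with $q=1$, to one horizontal segment crossed by $j$ vertical segments. Each segment consists of a single positive interval. Cut the scaled region along the line of the horizontal segment, and insert a slab of integer height $h$. The hole $O_0$ of this segment is above the slab, and $O_1$ is below it. Increasing $h$ by one adds $M$ points to $\Lambda$.

In a perfect packing, all vertical intervals are active. By (a) and (c), the set $U$ spreads rightward from $O_0$ and descends one row at each of them. For $h=j-1$, it reaches the left side of $O_1$, so no perfect packing exists.

For $h=j$, let $V$ consist of the $j$ columns above the first holes of the vertical segments. Let $U$ be the smallest set that contains the point immediately to the right of $O_0$ and satisfies (a)–(c). It descends only when entering a column of $V$, and ascends only when leaving one. It moves by at most $j$ rows, so it meets no further hole. This gives a perfect packing. □

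## 4. An Exact Algorithm

THEOREM 11. *From a rectilinear region $P$ with $n$ edges, one can compute in polynomial time an integer $\Delta$ and a rectilinear region $P^*\subseteq[0,8n^2]^2$ with $n$ edges, whose coordinates are multiples of $1/n$, such that*
$$\nu(P)=\nu(P^*)+\Delta.$$
*In particular,* PACK$(k,L)$ *is NP-complete for rectilinear regions with binary input.*

PROOF. By Theorem 6, shorten each horizontal slab of height at least $16n+1$ by an integer, to a height in $[16n,16n+1)$. Then do the same for the vertical slabs. Let $\Delta$ be the total decrease of the optimum. There are fewer than $n/2$ slabs in each direction, so we can translate the result into $[0,8n^2]^2$, with smallest abscissa and ordinate $0$.

Let $0=\alpha_0<\alpha_1<\cdots$ be the fractional parts of the abscissae of the vertices. There are at most $n/2$ of them. Choose an increasing bijection $\psi:\mathbb R\to\mathbb R$ with $\psi(x+1)=\psi(x)+1$ and $\psi(\alpha_i)=i/n$. Apply it to the abscissae, and apply a corresponding map to the ordinates. The resulting map of the plane and its inverse take unit squares to unit squares. Hence the image $P^*$ has the same packing number.

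A packing of $P^*$ has at most $64n^4$ squares, and their coordinates can be rounded to multiples of $1/n$. This gives a certificate of polynomial size. Hardness follows from [7] or Theorem 1. □

A line across $P^*$ may still meet $\Theta(n^2)$ squares. Lemma 7 allows us to record much less than their positions.

THEOREM 12. *For a rectilinear region with $n$ edges, $\nu(P,L)$ can be computed in time $2^{O(n\log n)}$ plus a polynomial in the input size.*

PROOF. We work in $P^*$. Let $G$ be the set of multiples of $1/n$ in $[0,8n^2]$. A *skyline* is a step function on $[0,8n^2]$ with at most $3n$ jumps, whose values and jump positions lie in $G$. Values at the jumps are ignored. There are $2^{O(n\log n)}$ skylines.

Consider pointwise nondecreasing sequences $(F_y)_{y\in G}$ of skylines. The *weight* of step $y$ is the largest number of squares with bottom side at height $y$ that can be packed into $P^*$ between $F_y$ and $F_{y+1/n}$. This is a one-dimensional problem, which is solved greedily. Dynamic programming finds the largest total weight in time $2^{O(n\log n)}$. Squares from different steps cannot overlap, so this weight is at most $\nu(P^*)$.

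For the converse, take an optimal packing with coordinates in $G$ that minimizes the sum of the heights. Every square rests on a square or a floor.

Fix $y\in G$, and call a square *crossing* if its top side has height in $[y,y+1)$. The crossing squares are ordered from left to right. Call the gap between two consecutive ones *closed* if their top sides have the same height $b$, and no floor with height in $[y,b)$ overlaps the gap horizontally. Gaps of length zero are included.

Define $F_y$ to be the height of the top side over each crossing square, $b$ over each closed gap, and $y$ elsewhere.

Let $f$ be the number of floors. By Lemma 7, at most $2f-2$ gaps lie between squares of different heights. A floor that prevents another gap from being closed lies entirely between the two bounding squares, so it affects only that gap. Thus fewer than $3f$ gaps are not closed, and $F_y$ has at most $6f\le3n$ jumps.

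No square with bottom side at a height in $[y,b)$ enters a closed gap. It would lie between the two bounding squares, and would have to rest there on a floor or on another crossing square.

It follows that $F_y$ separates the squares whose bottom sides are below $y$ from all the others. It also follows that a closed gap with $b>y$ is still closed at level $y+1/n$, so $F_y\le F_{y+1/n}$. This sequence has weight at least $\nu(P^*)$. □

COROLLARY 13. *For rectilinear regions, the optimal values of dispersional packing and of dispersion with boundaries can be computed in time $2^{O(n\log n)}$ times a polynomial in the input size.*

PROOF. We use the search from [3]. In an optimal solution, fix a separating axis direction for each pair of centers, and for each center and edge. This gives a system of difference constraints. Its solutions with positive separation form a convex set, so none of them has a center outside $P$.

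At the optimum, some chain of constraints between two coordinates of $P$ is tight. Thus the optimum has the form $D/j$, where $D$ is a difference of two coordinates and $1\le j\le k+1$. Binary search on $j$ for each $D$ requires $O(n^2\log(k+1))$ feasibility tests.

For dispersional packing, each test is an instance of Theorem 12. For dispersion with boundaries, testing $d$ means packing $d$-squares into $P$ shrunk by $d/2$, with parts of zero width discarded. This region has $O(n)$ edges, by the linear bound for the free space of a translating square [10], and it can be computed in polynomial time. □

## 5. A Polynomial Algorithm for Small Squares

The construction of Section 2 relies on collinear edges. We now show that, for sufficiently small squares, the problem is easy without them.

Two strips in consecutive slabs are *neighbors* if they share a horizontal segment of positive length. Call $P$ *aligned* if any two neighbors have the same left abscissa or the same right abscissa. This holds whenever no two horizontal edges are collinear. Indeed, if both abscissae differ, a horizontal edge begins at each end of the shared segment.

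ALGORITHM 14.
**Input:** An aligned rectilinear region $P$.
**Output:** An integer $\Phi(P)$.

1. **For all** pairs of neighbors, with $m$ and $m'$ lanes, **do**
   - (a) If their left abscissae agree, join their first $\min(m,m')$ lanes in order.
   - (b) Otherwise, join their last $\min(m,m')$ lanes in order.
2. Call a maximal sequence of joined lanes a *track*. Its length is the sum of the heights of its strips.
3. Return $\Phi(P)=\sum_{\text{tracks}}\lfloor\text{length}\rfloor$.

At either end, a strip has at most one neighbor of each of the two kinds. If it has both, their widths sum to at most its own. Hence no lane is joined twice at the same end.

THEOREM 15. *If $P$ is aligned and all its horizontal slabs have height at least $16n$, then $\nu(P)=\Phi(P)$. This number can be computed with $O(n^2)$ arithmetic operations, including rounding.*

No lower bound on the widths of the strips is assumed.

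PROOF. Increasing the height of a slab by $1$ increases $\Phi$ by $M$. By Theorem 6, it does the same to $\nu$. We may therefore assume that every strip with $m$ lanes has height $h>2m+3$.

Consider one end of a strip with abscissae $[\ell,r]$, and let $\mu$ of its lanes be joined there by rule (b). Call the last $\mu$ lanes *right lanes* at this end, and the others *left lanes*.

*Constructing a packing.* At each end of each strip, give the lanes consecutive unit intervals, starting at $\ell$ for the left lanes and ending at $r$ for the right lanes. Joined lanes receive the same interval.

Within each strip, connect the bottom intervals to the top intervals by Lemma 9. Take $T$ to be the middle height of the strip, and $y_a$ to be the height at which the track of lane $a$ begins. All $T_a$ lie inside the strip.

Each track becomes a stack of width $1$ that moves sideways only at integer distances from its starting height. It holds $\lfloor\text{length}\rfloor$ squares. Thus $\nu(P)\ge\Phi(P)$.

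*Bounding a packing.* Take any optimal packing and a strip $[\ell,r]\times[0,h]$ with $m\ge1$. Removing its squares with $1\le y\le h-2$ clears the rectangle $[\ell,r]\times[2,h-2]$. By optimality, there are at least $m(\lfloor h\rfloor-4)$ such squares. Since
$$m(\lfloor h\rfloor-4)>(m-1)(\lfloor h\rfloor-2),$$
some $m$ of them have the same $\lfloor y\rfloor$. A horizontal line passes through the interiors of these squares, and of no others in the strip. Call it the *switching line*.

From each end of the strip, draw one vertical segment per lane to the switching line. Place the segment for the $a$th left lane at $\ell+a-\varepsilon$. Place the segment for the $a$th right lane, counted from the right, at $r-a+\varepsilon$. Here $\varepsilon>0$ is one sufficiently small number for the whole packing. The segments of joined lanes meet.

For each end, the open range of abscissae of any packed square in the strip contains one of these $m$ positions. If $x<\ell+m-\mu$, it contains the position of a left lane. Otherwise $x+1>r-\mu$, and it contains the position of a right lane.

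In particular, the $a$th square on the switching line contains both positions of lane $a$. Connect them along that line, inside this square. Each track has now become a vertically monotone curve.

Every square is traversed from bottom to top by one of these curves. We have just shown this for squares contained in a strip. A square that crosses between two neighbors lies within the abscissae of the narrower one, so it is traversed by a pair of joined lanes. One curve can traverse at most $\lfloor\text{length}\rfloor$ squares with disjoint interiors. Thus $\nu(P)\le\Phi(P)$.

*Running time.* Sweep upward, and store the lanes of each current strip as a list of groups. A group consists of consecutive lanes whose tracks begin at the same height, and is represented by this height and its cardinality. Each horizontal edge creates or splits $O(1)$ groups. There are thus $O(n)$ groups at each of $O(n)$ levels. When a group ends, we add its contribution to $\Phi$. □

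COROLLARY 16. *Let $P$ be a rectilinear region with integer coordinates and no two collinear horizontal edges. If $k\ge(17n)^2\operatorname{area}(P)$, then the optimal values of dispersional packing and of dispersion with boundaries can be computed in polynomial time.*

PROOF. In either problem, a feasible value $d$ satisfies $kd^2\le\operatorname{area}(P)$. We therefore need to test only values $d\le1/(17n)$.

For these values, shrinking $P$ by $d/2$ moves each edge inward without changing the combinatorial structure. Both before and after shrinking, any two horizontal edges differ in height by at least $1-d\ge16nd$. After scaling, Theorem 15 performs every test in the search of Corollary 13. □

## 6. Conclusions

Large area adds no difficulty to packing squares into rectilinear regions: every instance reduces to one with room for $O(n^4)$ squares. It makes the problem easy when no two horizontal edges are collinear and the squares are sufficiently small. Theorem 1 shows that small squares alone do not suffice, unless P = NP.

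Our arguments depend on axis-parallel edges and squares. They do not cover slanted edges, other norms, or the pure dispersion problem with geodesic distances from [3]. The hardness proof uses holes, and we do not know whether the assumption on collinear edges in Corollary 16 can be dropped for simple polygons.

The exponents given by Theorems 1 and 12 differ by a factor of $\log n$. Our reduction uses only two positions modulo the side length, whereas a region can prescribe $\Theta(n)$ of them. This suggests that the algorithm has the correct exponent.

CONJECTURE 17. *Assuming ETH,* PACK$(k,L)$ *for rectilinear regions cannot be solved in time $2^{o(n\log n)}$ times a polynomial in the input size.*
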